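# A short stability proof for Riccati observers of position and velocity bias under persistent excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamel and Samson proposed Riccati observers that estimate the position of a body in $\mathbb R^n$, and a constant bias on its measured velocity, from the directions or the ranges of one or several source points. We give a short, self-contained proof of their main result. Under their persistent excitation (p.e.) conditions, the underlying systems are uniformly observable, the solution of the Continuous Riccati Equation (CRE) is bounded and well conditioned, and the zero estimation error is globally uniformly exponentially stable. The standing assumptions are theirs: bounded, uniformly positive weights and, for ranges, a bounded measured velocity with one bounded derivative (two if it is biased). One argument covers all these cases and bounds the rate of convergence in terms of the amount of excitation. It uses the mean value theorem, Taylor's formula and scalar differential inequalities.

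## I. Introduction

A body that measures its own velocity can locate itself from the direction or the range of a single known point, provided that its motion is rich enough [1], [2]. Hamel and Samson [3], [4] treated both kinds of measurement, with any number of source points and a possibly biased velocity. They wrote each problem as a linear time-varying system and gave p.e. conditions under which the associated Riccati observer converges exponentially. This result is announced in the abstract of [3] and stated case by case in its Section III and Lemmas 4.1–4.4. It is Theorem 3.1 below.

The known proofs first establish uniform observability. For directions, [3] uses a criterion for state matrices with real spectrum, proved by extracting subsequences and isolating a dominant mode. Integrator chains are also treated in [5]. For ranges, the original argument rested on a test, [3, Lemma 2.5], which Hamel, Hua and Samson later showed to be false [6]. Their repair assumes a bounded position, computes the transition matrix, and relies on a result of Morin, Eudes and Scandaroli on output derivatives [7]. Berkane [8] recently obtained necessary and sufficient conditions for larger classes of systems, and treats ranges by combining a real-spectrum criterion with a reduction theorem for cascades. Passing from observability to stability then takes an existence lemma for the CRE and the bounds of Pengov, Richard and Vivalda [9]. See [10] for a recent use of this route.

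Our proof uses none of these results. Its closest predecessor is [6], which also takes a long time window and shows that a small output makes every component of the state small. The simplification comes from normalizing a solution by its **maximum over the window**, instead of its initial value. On a window of length $T$ the velocity bias is then $O(1/T)$, whatever the output and the excitation. The position component is therefore almost constant, and the p.e. condition applies to it directly.

The other ingredients are familiar, and we prove them where they are used. The Taylor estimate is the usual proof of inequalities of Landau–Kolmogorov type. Freezing a slow variable over an excitation window is standard in adaptive control. For the CRE we combine an eigenvalue form of the trace estimate in [3, Appendix B] with the exponential forgetting argument used for Kalman-like observers [11].

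Section II sets up the observers and Section III states the theorem. **Its whole proof consists of Section II-B and Appendices A and B.** Section IV, which the theorem does not need, sharpens the rate. It also examines two side claims of [3], on biased ranges and on singular weights, which are false as stated and hold under modified hypotheses. Section V concludes.

## II. Recalls

We use the following notation and standing assumptions.

- $|\cdot|$ is the Euclidean or spectral norm, and $\|f\|_I^2:=\int_I|f|^2$. Time intervals lie in $[0,\infty)$. The identity matrix is $I_d$, and p.d. means symmetric positive definite.
- $A(t)$, $C(t)$, $Q(t)$, $V(t)$ are continuous and bounded.
- $Q$ and $V$ are symmetric, with $Q\ge q_mI_d$ and $v_mI_d\le V\le v_MI_d$, where $q_m,v_m>0$.
- $k_a:=\sup|A|$ and $c_M:=\sup|C^\top QC|$.

### A. Uniform observability

Consider the system
$$\dot X=A(t)X+\bar u,\qquad y=C(t)X. \tag{1}$$
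A *free motion* is a solution of $\dot\eta=A\eta$. The system is *uniformly observable* with constants $T,\gamma>0$ if
$$\|C\eta\|_I^2\ \ge\ \gamma\max_I|\eta|^2 \tag{2}$$
for every free motion and every interval $I$ of length $T$. In particular, the normalized observability Grammian of [3] then satisfies $W(t,t+T)\ge(\gamma/T)I_d$.

### B. Riccati observers

Given a continuous gain $k(t)\ge1/2$ and a p.d. matrix $P(0)$, the Riccati observer of (1) is
$$\dot{\hat X}=A\hat X+\bar u+kPC^\top Q\,(y-C\hat X), \tag{3}$$
$$\dot P=AP+PA^\top-PC^\top QCP+V. \tag{4}$$
While $P$ is p.d., its inverse $S$ satisfies
$$\dot S=-SA-A^\top S+C^\top QC-SVS. \tag{5}$$
The error $\tilde X:=X-\hat X$ obeys $\dot{\tilde X}=(A-kPC^\top QC)\tilde X$. The classical Lyapunov function $\mathcal V:=\tilde X^\top S\tilde X$ therefore has derivative
$$\dot{\mathcal V}=-\tilde X^\top\big((2k-1)C^\top QC+SVS\big)\tilde X. \tag{6}$$
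Suppose that $0<p_mI_d\le P\le p_MI_d$. Then $SVS\ge v_mS^2\ge(v_m/p_M)S$, so $\dot{\mathcal V}\le-(v_m/p_M)\mathcal V$ and
$$|\tilde X(t)|\le\sqrt{p_M/p_m}\;e^{-v_m(t-s)/(2p_M)}\,|\tilde X(s)|,\qquad t\ge s\ge0. \tag{7}$$

### C. Bounds for the Continuous Riccati Equation

**Lemma 2.1.** *If (2) holds, then $P$ is defined on $[0,\infty)$ and $p_mI_d\le P\le p_MI_d$, where*
$$\frac1{p_m}:=\max\{|S(0)|,\lambda_*\},\qquad \lambda_*:=\frac{k_a+\sqrt{k_a^2+c_Mv_m}}{v_m},$$
$$p_M:=e^{v_MT/p_m}\max\Big\{\frac1{q_m\gamma},\ e^{2k_aT}|P(0)|\Big\}. \tag{8}$$

The proof is in Appendix A.

## III. Position estimation from direction or range measurements

The position $x\in\mathbb R^n$, $n\ge2$, satisfies $\dot x=u+a$. Here $u$ is the measured velocity and $a$ is a constant bias. The source points $z_1,\dots,z_l$, $l\ge1$, are known.

We recall the four models of [3]. For each one we specify $A$ and $C$ through the free motions, and we name the matrix $H(t)$ that must be exciting. In a free motion, $\chi$ denotes the position component and $\beta$ the velocity bias component.

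### A. Direction measurements

The body avoids the source points and measures $y_i=(x-z_i)/|x-z_i|$. Let $\Pi_{y_i}:=I_d-y_iy_i^\top$ and
$$H:=\operatorname{col}(\Pi_{y_1},\dots,\Pi_{y_l}).$$
The output $y:=\operatorname{col}(\Pi_{y_1}z_1,\dots,\Pi_{y_l}z_l)$ is known and equals $Hx$.

**(D0) Unbiased velocity.** Take $X=x$ and $\bar u=u$. Free motions $\eta=\chi$ are constant, and $C\eta=H\chi$.

**(D1) Biased velocity.** Take $X=(x,a)$ and $\bar u=(u,0)$. Free motions $\eta=(\chi,\beta)$ satisfy $\dot\chi=\beta$ and $\dot\beta=0$, and $C\eta=H\chi$.

### B. Range measurements

The body now measures $y_i=\frac12|x-z_i|^2$. Choose $\alpha\in\mathbb R^l$ with $\sum_i\alpha_i=1$, let $\mathbf 1$ be the vector of ones, and set
$$Z:=[z_1\cdots z_l],\qquad \bar z:=Z\alpha,\qquad D:=\mathbf 1\alpha^\top-I_d,\qquad G:=DZ^\top,$$
$$y_0:=\sum_i\alpha_i\big(y_i-\tfrac12|z_i|^2\big)=\tfrac12|x|^2-\bar z^\top x.$$
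The output $y$ consists of $y_0$ and the $l$ numbers $y_i-y_0-\frac12|z_i|^2$, so that $y=(y_0,Gx)$. With a single source point, $G=0$ and the corresponding row can be dropped.

**(R0) Unbiased velocity.** Assume that $u$ and $\dot u$ are bounded. Take $X=(x,y_0)$ and $\bar u=(u,-\bar z^\top u)$. Free motions $\eta=(\chi,w)$ satisfy
$$\dot\chi=0,\qquad \dot w=u^\top\chi,\qquad C\eta=(w,G\chi). \tag{9}$$
Set $H:=\operatorname{col}(G,u^\top)$.

**(R1) Biased velocity.** Assume that $u$, $\dot u$ and $\ddot u$ are bounded. Take $X=(x,a,y_0,a^\top x,|a|^2)$ and $\bar u=(u,0,-\bar z^\top u,0,0)$. Free motions $\eta=(\chi,\beta,w,w_1,w_2)$ have $\beta$ and $w_2$ constant, and
$$\dot\chi=\beta,\qquad \dot w=u^\top\chi-\bar z^\top\beta+w_1,\qquad \dot w_1=u^\top\beta+w_2,\qquad C\eta=(w,G\chi). \tag{10}$$
Set $H:=\operatorname{col}(G,\dot u^\top)$.

### C. Stability of the observers

**Theorem 3.1** (Hamel and Samson). *Consider any of the models (D0), (D1), (R0), (R1), under the assumptions of Section II. Suppose that, for some $\delta>0$ and $\mu\in(0,1]$,*
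$$\forall t\ge0:\qquad \frac1\delta\int_t^{t+\delta}H^\top(s)H(s)\,ds\ \ge\ \mu I_d. \tag{11}$$
*Then:*

1. *The system satisfies (2) with $T=\kappa/\sqrt\mu$ and $\gamma=T^{-7}$. The constant $\kappa$ depends only on $\delta$ and $l$ and, for ranges, on $Z$, $\alpha$ and the assumed bounds on $u$ and its derivatives.*
2. *The solution of the CRE exists on $[0,\infty)$ and obeys the bounds of Lemma 2.1.*
3. *The equilibrium $\tilde X=0$ is globally uniformly exponentially stable, with the estimate (7).*

Item 1 is proved in Appendix B. Items 2 and 3 then follow from Lemma 2.1 and Section II-B.

*Remarks:*

- According to the model, $H^\top H$ equals $\sum_i\Pi_{y_i}$, $G^\top G+uu^\top$ or $G^\top G+\dot u\dot u^\top$. Thus (11) is exactly the p.e. condition of [3]. Taking $\mu\le1$ loses no generality. Neither the position nor the gain $k$ has to be bounded.
- The bound on $\dot u$ in (R0) belongs to the standing smoothness convention of [3] and is explicit in [6]. It cannot simply be omitted. For $l=1$ and $u=(\cos t^2,\sin t^2)$, condition (11) holds, but the free motion with $w=-\chi^\top\int_t^\infty u$ has an output tending to zero, which contradicts (2).

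## IV. Complements

### A. Rate of convergence

After the first window, (8) can be replaced by the following bound. Here $\Phi$ is the transition matrix of $A$.

**Lemma 4.1.** *Suppose that (2) holds with $Q^{1/2}C$ in place of $C$ and a constant $\gamma_q>0$ in place of $\gamma$. Let $\varphi$ bound $|\Phi(s,t)|$ for $|s-t|\le T$. Then*
$$|P(t)|\le\frac{1+\frac12c_Mv_M\varphi^2T^2}{\gamma_q},\qquad t\ge T. \tag{12}$$

The proof is in Appendix C.

In Theorem 3.1 one can take $\gamma_q=q_mT^{-7}$, and integrating the free motions gives $\varphi=O(T^2)$. Hence $|P(t)|=O(T^{13})$ for $t\ge T$. With $\delta$ and the other bounds fixed, the rate of convergence is therefore at least a constant times $\mu^{13/2}$. We do not claim that this exponent is optimal.

The general bounds of [3, Appendix B] are also recovered, with one correction. Appendix A gives $\liminf\lambda_{\min}(P)\ge1/\lambda_*$, which is at least the lower bound stated there. If the $Q$-weighted Grammian satisfies $W_Q(t,t+T)\ge\mu_qI_d$, take $\varphi=e^{k_aT}$ and $\gamma_q=\mu_qTe^{-2k_aT}$ in (12):
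$$|P(t)|\le\frac{e^{2k_aT}}{\mu_qT}+\frac{c_M}{2\mu_q}\,e^{4k_aT}\,Tv_M,\qquad t\ge T.$$
The second term in [3] is $\frac13(\bar\mu_q/\mu_q)^2e^{6k_aT}Tv_M$, where $\bar\mu_q:=\sup\operatorname{tr}(C^\top QC)\ge c_M$. Ours is no larger in dimension at least two, because $2\mu_q\le\operatorname{tr}W_Q\le\bar\mu_qe^{2k_aT}$. The first term in [3] lacks the factor $e^{2k_aT}$, but some such factor is needed. For $A=C=Q=I_d$, $T=1$ and $V=vI_d$ with $v$ small, $\lim|P|>2$ while $1/(\mu_qT)=2/(e^2-1)$.

Likewise, the decay rate $v_mp_m^2/p_M$ printed in [3] for $\mathcal V$ should read $v_m/p_M$, as in Section II-B and in [10].

### B. Biased range measurements

Let $a=0$, and let the measured ranges be $\bar y_i=|x-z_i|+b$ with $b$ an unknown constant. Form $y_0$ and $y$ as before from $y_i:=\frac12\bar y_i^2$. The model of [3] has state $X=(x,\ y_0-b\,\alpha^\top\bar y,\ b)$ and input $\bar u=(u,-\bar z^\top u,0)$. Its free motions $\eta=(\chi_1,w,\chi_2)$ have $\chi:=(\chi_1,\chi_2)$ constant, and
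$$\dot w=u^\top\chi_1,\qquad C\eta=\big(w+\alpha^\top\bar y\,\chi_2,\ \ G\chi_1-D\bar y\,\chi_2\big).$$

**Lemma 4.2.** *Suppose that $u,\dot u,\bar y,\dot{\bar y},\ddot{\bar y}$ are bounded and that (11) holds with*
$$H:=\begin{bmatrix}G&-D\bar y\\ u^\top&\alpha^\top\dot{\bar y}\end{bmatrix}.$$
*Then the conclusions of Theorem 3.1 hold for this model, with $\kappa$ depending also on these bounds.*

*In particular, they hold for a motionless body if $G$ has rank $n$ and no vector $\omega$ makes the $l$ numbers $|x-z_i|+\omega^\top(x-z_i)$ all equal.*

The proof is in Appendix D. The last assertion is the static part of [3, Lemma 4.5].

The moving-body part of that lemma asks only that $\operatorname{col}(G,u^\top)$ be exciting and that $|\dot{\bar y}|$ exceed a fixed positive number somewhere in every window. This is not sufficient. Take $n=2$, one source at the origin, and the ellipse
$$x(t)=\frac{(\cos t,\ \sin t)}{2+\cos t}.$$
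Both conditions hold with $\delta=2\pi$. With $\chi_1=(\frac12,0)$ one has $|x|+\chi_1^\top x=\frac12$, so $\eta=(\chi_1,-\bar y,1)$ is a free motion with zero output. It solves the error equation for every gain and does not tend to zero. For the role of quadrics in pseudorange ambiguities, see [12].

### C. Singular weights

For model (D0), [3] also mentions the choices $V=k_v\Pi_{y_1}$ (one source) and $V=\Delta:=C^\top QC$. The argument of Section II-B does not cover them when $v_m=0$. Both satisfy the comparison with $\Delta$ assumed below.

**Lemma 4.3.** *In model (D0), replace $V\ge v_mI_d$ by $c_1\Delta\le V\le c_2\Delta$ with $c_1,c_2>0$. Then $P$ and $S$ are defined and bounded on $[0,\infty)$. Suppose further that (11) holds, that $k$ is bounded, and that either*

- *$\inf k>1/2$, or*
- *$V=c^2\Delta$ and $P(0)=cI_d$ for a constant $c>0$.*

*Then $\tilde X=0$ is globally uniformly exponentially stable.*

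The proof is in Appendix E. The lemma covers the Kalman choice $k=1$ and the constant solutions of the CRE singled out in [3]. We make no stability claim for the remaining singular cases with $\inf k=1/2$.

The bound on $k$, which [3] does not impose, cannot be dropped here. Take $l=1$, $y_1=(\cos t,\sin t)$, $P=Q=I_d$ and $V=\Pi_{y_1}$. Then $f:=y_1^\top\tilde X$ solves $\ddot f+k\dot f+f=0$. The classical overdamping choice $k=2+e^t$ admits the solution $f=1+e^{-t}$.

## V. Concluding remarks

A free motion bounded by one on a long window cannot have a large constant drift. This explains why the p.e. conditions of Theorem 3.1 involve only the position component, and it lets one argument handle all four models. The criteria of [3, Lemma 2.10] and [8] apply to wider classes of systems. They are not reproved here, since the stability of these observers does not require them.

## Appendix

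### A. Proof of Lemma 2.1

Work on the maximal interval $[0,\tau)$ on which $P$ exists and is p.d.

*Upper bound on $S$.* The largest eigenvalue $\lambda(t)$ of $S(t)$ is locally Lipschitz. At a time where it is differentiable, let $\omega$ be an associated unit eigenvector. The nonnegative function $\lambda-\omega^\top S\omega$ vanishes at that time, hence so does its derivative. By (5),
$$\dot\lambda=\omega^\top\dot S\omega\le2k_a\lambda+c_M-v_m\lambda^2\qquad\text{a.e.}$$
The right-hand side is negative for $\lambda>\lambda_*$. Thus $S\le I_d/p_m$.

*Lower bound on $S$.* It follows that $SVS\le\theta S$ with $\theta:=v_M/p_m$. Along any free motion, (5) shows that $f:=\eta^\top S\eta\ge0$ satisfies
$$\dot f=\eta^\top(C^\top QC-SVS)\eta\ \ge\ q_m|C\eta|^2-\theta f.$$
If $t\ge T$, integrate over $[t-T,t]$ and use (2):
$$f(t)\ge e^{-\theta T}q_m\gamma\,|\eta(t)|^2.$$
If $t\le T$, integrate over $[0,t]$ and use $|\eta(0)|\ge e^{-k_aT}|\eta(t)|$:
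$$f(t)\ge e^{-\theta T}f(0)\ge e^{-(\theta+2k_a)T}\,|\eta(t)|^2/|P(0)|.$$
Since $\eta(t)$ is arbitrary, $S\ge I_d/p_M$.

So $P$ stays in a compact set of p.d. matrices, which forces $\tau=\infty$. ∎

### B. Proof of Theorem 3.1, item 1

Let $I$ be an interval of length $T\ge\max\{2,\delta\}$. Suppose that (2) fails on $I$ with $\gamma=T^{-7}$. After scaling, some free motion satisfies
$$\max_I|\eta|=1,\qquad \|C\eta\|_I<T^{-7/2}. \tag{13}$$
We show that $T\sqrt\mu$ is then bounded. The estimates below are uniform on $I$. Their implied constants depend only on the data listed for $\kappa$, and not on $T$, $I$, $\eta$ or $\mu$. In the unbiased models put $\beta:=0$.

**Step 1: the biases are small.** The vector $T\beta$ is the difference between the values of $\chi$ at the two ends of $I$, so $|\beta|\le2/T$. In (R1), the mean value theorem gives a time at which $|\dot w_1|\le2/T$. Hence the constant $w_2=\dot w_1-u^\top\beta$ is $O(1/T)$.

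**Step 2: $\|H\chi\|_J=O(1/T)$ on every interval $J\subset I$ of length $\delta$.** For directions, $H\chi=C\eta$ and this follows from (13). For ranges, $G\chi$ is part of $C\eta$, so only the last row of $H$ remains. From (9) and (10),
$$\begin{array}{lll}
\text{(R0):}&\dot w=u^\top\chi,&\ddot w=\dot u^\top\chi,\\[2pt]
\text{(R1):}&\ddot w=\dot u^\top\chi+2u^\top\beta+w_2,\quad&w^{(3)}=\ddot u^\top\chi+3\dot u^\top\beta.
\end{array}$$
Put $r=1$ in (R0) and $r=2$ in (R1). Then $w^{(r+1)}=O(1)$, and by Step 1 the last entry of $H\chi$ is $w^{(r)}+O(1/T)$.

Given $t\in I$, choose $h=\pm1/T$ with $t+h\in I$. Taylor's formula gives
$$w(t+h\sigma)=\sum_{j=0}^r\frac{h^jw^{(j)}(t)}{j!}\,\sigma^j+O(T^{-r-1}),\qquad0\le\sigma\le1.$$
By (13), the left-hand side has $L^2(0,1)$ norm at most $T^{1/2}\|w\|_I\le T^{-3}\le T^{-r-1}$. All norms on polynomials of degree at most two are equivalent, so each coefficient of the sum is $O(T^{-r-1})$. Therefore
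$$w^{(j)}=O(1/T)\quad\text{on }I,\qquad 0\le j\le r. \tag{14}$$
The case $j=r$ completes the step.

**Step 3: the whole state is small.** Given $t\in I$, choose an interval $J\subset I$ of length $\delta$ that contains $t$. On $J$, $\chi$ differs from the fixed vector $\chi(t)$ by at most $\delta|\beta|$. Condition (11) and Steps 1 and 2 give
$$\sqrt{\mu\delta}\,|\chi(t)|\le\|H(\cdot)\chi(t)\|_J\le\|H\chi\|_J+\delta^{3/2}|\beta|\sup|H|=O(1/T).$$
Thus $\chi=O(1/(T\sqrt\mu))$. Since $\mu\le1$, Step 1 and (14) give the same bound for the other components that are present, namely $\beta$, $w$, $w_2$ and
$$w_1=\dot w-u^\top\chi+\bar z^\top\beta.$$
Hence $1=\max_I|\eta|\le\kappa_0/(T\sqrt\mu)$ for some constant $\kappa_0$.

Choose $\kappa>\max\{2,\delta,\kappa_0\}$. For $T=\kappa/\sqrt\mu$ the last inequality is impossible, so (2) holds with $\gamma=T^{-7}$. ∎

### C. Proof of Lemma 4.1

Since $Q$ is bounded, Lemma 2.1 applies and $S$ is defined for all times. Fix $t\ge T$ and a vector $\omega$, and put $I=[t-T,t]$. Let $\eta$ be the free motion with $\eta(t)=\omega$, and let $\psi$ solve
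$$\dot\psi=(A+VS)\psi,\qquad\psi(t)=\omega.$$
This is the optimal trajectory in the classical least-squares interpretation of the CRE.

Set $g:=V^{1/2}S\psi$. By (5), $\frac{d}{ds}\psi^\top S\psi=|Q^{1/2}C\psi|^2+|g|^2$, so
$$\|Q^{1/2}C\psi\|_I^2+\|g\|_I^2\le\omega^\top S(t)\omega.$$
Variation of constants gives $|\psi(s)-\eta(s)|\le\varphi\sqrt{v_M(t-s)}\,\|g\|_I$ on $I$. By the hypothesis and the Cauchy–Schwarz inequality,
$$\gamma_q|\omega|^2\le\Big(\|Q^{1/2}C\psi\|_I+\varphi T\sqrt{c_Mv_M/2}\,\|g\|_I\Big)^2\le\big(1+\tfrac12c_Mv_M\varphi^2T^2\big)\,\omega^\top S(t)\omega.$$
This is (12). ∎

### D. Proof of Lemma 4.2

Follow Appendix B with $\beta=0$. Let $f:=w+\alpha^\top\bar y\,\chi_2$ be the first entry of $C\eta$. The last entry of $H\chi$ is $\dot f$, its other entries belong to $C\eta$, and $\ddot f=O(1)$. Step 2, with $r=1$ and $f$ in place of $w$, shows that $f$ and $\|H\chi\|_J$ are $O(1/T)$. Step 3 then bounds $\chi$, and hence $w=f-\alpha^\top\bar y\,\chi_2$, by $O(1/(T\sqrt\mu))$. The conclusion follows as before.

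For a motionless body, $H$ is constant and (11) amounts to its injectivity. As $G$ has rank $n$, a nonzero vector in its kernel can be scaled to the form $(\omega,1)$. Then $D(Z^\top\omega-\bar y)=0$, so $\bar y_i-\omega^\top z_i$ does not depend on $i$. Neither does $|x-z_i|+\omega^\top(x-z_i)$, which the hypothesis excludes. ∎

### E. Proof of Lemma 4.3

Here $A=0$ and $C=H$. As in Appendix A, the largest eigenvalue of $P$ satisfies $\dot\lambda\le(c_2-\lambda^2)\,\omega^\top\Delta\omega$ a.e., and that of $S$ satisfies $\dot\lambda\le(1-c_1\lambda^2)\,\omega^\top\Delta\omega$ a.e. Both matrices are therefore bounded, and hence defined for all times.

In the second case of the lemma, $P\equiv cI_d$ and $SVS=\Delta$. So in both cases (6) gives $\dot{\mathcal V}\le-c_3|C\tilde X|^2$ for some $c_3>0$.

Since $k$ is bounded, $|\dot{\tilde X}|=O(|C\tilde X|)$. On $J=[t,t+\delta]$ this gives $|\tilde X-\tilde X(t)|=O(\|C\tilde X\|_J)$, and (11) yields
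$$\sqrt{\mu\delta}\,|\tilde X(t)|\le\|C(\cdot)\tilde X(t)\|_J=O(\|C\tilde X\|_J).$$
Thus $\mathcal V(t)-\mathcal V(t+\delta)\ge c_4\mathcal V(t)$, with $c_4>0$ independent of $t$ and of the solution. As $\mathcal V$ is nonincreasing and comparable to $|\tilde X|^2$, uniform exponential stability follows. ∎

## References

[1] P. Batista, C. Silvestre and P. Oliveira, "Single range aided navigation and source localization: observability and filter design," *Systems & Control Letters*, vol. 60, 2011.

[2] F. Le Bras, T. Hamel, R. Mahony and C. Samson, "Observer design for position and velocity bias estimation from a single direction output," arXiv:1503.07680, 2015.

[3] T. Hamel and C. Samson, "Riccati observers for position and velocity bias estimation from either direction or range measurements," arXiv:1606.07735, 2016.

[4] T. Hamel and C. Samson, "Position estimation from direction or range measurements," *Automatica*, vol. 82, pp. 137–144, 2017.

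[5] S. Berkane, A. Tayebi and S. de Marco, "A nonlinear navigation observer using IMU and generic position information," arXiv:2006.14056, 2020.

[6] T. Hamel, M.-D. Hua and C. Samson, "Correction to: 'Position estimation from direction or range measurements'," arXiv:2009.06278, 2020.

[7] P. Morin, A. Eudes and G. Scandaroli, "Uniform observability of linear time-varying systems and application to robotics problems," in *Geometric Science of Information*, Springer, 2017, pp. 336–344.

[8] S. Berkane, "Uniform observability criteria for linear time-varying systems," arXiv:2610.34581, 2026.

[9] M. Pengov, E. Richard and J.-C. Vivalda, "On the boundedness of the solutions of the continuous Riccati equation," *Journal of Inequalities and Applications*, vol. 6, pp. 641–649, 2001.

[10] T. Bouazza, S. Berkane and T. Hamel, "A geometric observer for visual-inertial odometry using optical-flow constraints," arXiv:2611.20098, 2026.

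[11] G. Besançon, Ed., *Nonlinear Observers and Applications*, Springer, 2007.

[12] M. Boutin and G. Kemper, "Localization from pseudoranges: quadrics and duality," arXiv:2605.28436, 2026.
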